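# The Communication Complexity of Federated Learning under Every Schedule of Device Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When devices join and leave a federated learning (FL) system, the server must solve a new optimization problem in every session. Earlier work speeds up each session with a warm start built from past models, but does not say how much communication the whole history requires. We answer this question for smooth device losses and strongly convex session losses. The answer is an explicit multiscale packing quantity $\Phi$, determined by which devices attend which sessions and by where the session optima lie. For $S$ sessions, model dimension $d$ and condition number $\kappa$, one online protocol serves all sessions with $\tilde O(d(\Phi+\kappa^2S))$ bits. We prove a matching lower bound around *every* instance with at least $\kappa^2$ effective devices per session, up to logarithmic factors and the additive term $d\kappa^2S$. The lower bound allows arbitrary interaction, compression and local computation. It holds even if the server is given the entire future schedule and, for each session, a warm start within a factor of three of the target accuracy. Thus, for a given schedule and given optima, neither foresight nor nearly perfect initialization reduces the leading worst-case cost by more than logarithmic factors.

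## I. Introduction

In FL, a server trains a model on data held by devices. At the wireless edge these devices come and go, and the training objective changes with them. Chang, Han, Hosseinalipour, Chiang and Brinton [1] model this process as a sequence of *sessions*, each with its own population and optimum. They start each session from an average of past models, weighted by the similarity of pseudo-gradients measured at a common pilot model. Their experiments show large savings, but their theory treats the initialization as given. It leaves open how much the past can save, and what the server loses by not knowing the future.

**Illustrative Example:** Take two groups of $n$ devices whose losses are approximately quadratic, with curvature $\beta$ and with minimizers at distance $R$. Let the target gradient norm be $\epsilon=\beta R/n$, and consider two schedules of $n$ sessions.

- In schedule A, the first group is replaced by the second, one device per session. The previous model always misses the target by at most a constant factor.
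- In schedule B, the two groups alternate. The previous model always misses by a factor of order $n$.

Judged by the gaps between consecutive sessions, A is much easier. Our results show that A requires $\tilde\Theta(dn^{3/2})$ bits in the worst case, whereas $\tilde O(dn)$ bits suffice for B. So these gaps do not determine the cost.

**Question:** *For a given history of arrivals and departures, what is the least total communication that keeps the model accurate in every session? Can it be attained without knowing the future?*

**Difference from Worst-Case Tracking Bounds:** A tracking bound summarizes a history by a drift rate or a number of updates, and is tight at best for the hardest history with that summary. We fix the schedule and the optima, and prove matching bounds for each such choice. Drift, recurrence, returning devices and one-time visitors are all covered by one formula.

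### Summary of Contributions

- We define a quantity $\Phi$ and give an online protocol that uses $\tilde O(\Phi+\kappa^2S)$ gradient messages (Theorem 1). It contacts only devices that are present, needs no notice of departures, and keeps no state on the devices.
- We prove a matching lower bound in bits, around every instance, for unrestricted protocols that receive the schedule and nearly perfect warm starts for free (Theorem 2 and Corollary 1).
- We evaluate $\Phi$ in closed form in several cases. For a bounded pool of devices it is a two-dimensional packing content of the set of optima, which produces a threshold at dimension two (Section VI).

## II. Related Works

Ruan et al. [2] study flexible participation and the shift of the objective caused by an arrival. Chang et al. [1] allow arbitrary sessions and prove a stationarity bound for nonconvex losses, with no lower bound. The closest complexity result is due to Mavrothalassitis et al. [3]. They minimize every prefix of a sum of $n$ strongly convex functions to value accuracy $\epsilon$, which is the case of arrivals only. They obtain $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations and exclude $O(n\epsilon^{-a})$, $a<1/4$, for linear-span methods. Dorn et al. [4] give upper and lower bounds for tracking drifting client distributions, with unrestricted message sizes. Srinivas and Blum [5] give competitive warm-start strategies when the cost of a solve is modeled as a distance from the starting point. To our knowledge, no earlier work gives matching communication bounds for an arbitrary prescribed schedule.

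Bit lower bounds are known for a single objective [6]–[8] and for distributed mean estimation [9], [10]. Our information inequality adapts the van Trees argument of Barnes, Han and Özgür [10] to many overlapping populations, with a prior built from the dual of a convex program. Measuring complexity around a fixed instance is in the spirit of local minimax theory [11].

The protocol combines several known ideas. Server-side gradient caches appear in FedVARP [12]. Telescoping over nearby parameters comes from multilevel Monte Carlo [13], and is used along optimization trajectories in [14]. Our clustering is the exponential-radius decomposition of Bartal [15], in online form [16]. Our sampling program is a variant of multivariate survey allocation [17], solved by online dual ascent [18]. The inner solver is SPIDER [19] with the SARAH estimator [20]. What is new is the quantity $\Phi$, the assembly of these tools into a protocol that attains it, and the matching lower bound.

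## III. System Model and Theoretical Analysis

### A. System Model

Device $k\in[N]$ holds a loss $F_k:\mathbb R^d\to\mathbb R$. Session $s\in[S]$ has a population $\mathcal K_s$ and weights $\alpha_{s,k}$, which are positive on $\mathcal K_s$, zero elsewhere, and sum to one. Data-size weights are an example. The session loss is
$$F^{(s)}=\sum_k\alpha_{s,k}F_k .$$
The populations and weights form the *schedule*. It is arbitrary, but does not depend on the protocol's random choices. The smallest effective population is $n_{\min}=\min_s(\sum_k\alpha_{s,k}^2)^{-1}$. With equal weights, this is the smallest number of devices in a session.

A protocol *serves* the instance if it outputs models $w_s$ with
$$\|\nabla F^{(s)}(w_s)\|\le\epsilon\qquad\text{for all } s .$$

We use a restrictive model for the upper bound and a permissive one for the lower bound.

- An **online protocol** learns the weights of session $s$ when it starts, contacts only devices in $\mathcal K_s$, and outputs $w_s$ before the next session. Both uplink and downlink bits are counted.
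- An **unrestricted $B$-bit protocol** uses public coins and a public blackboard. The board and the coins determine who writes next, and that device writes a bit that is any measurable function of its loss, the board and the coins. At most $B$ bits are written. The outputs are functions of the board and the coins. Any device may speak at any time.

### B. Theoretical Analysis

**Assumption 1 (Smooth Device Losses).** Each $\nabla F_k$ is $\beta$-Lipschitz. The $F_k$ need not be convex.

**Assumption 2 (Strongly Convex Session Losses).** Each $F^{(s)}$ is $\mu$-strongly convex. We write $x_s$ for its minimizer and $\kappa=\beta/\mu$.

**Assumption 3 (Pilot Radius).** The origin serves as the pilot model, and $\|x_s\|\le R$ and $\|\nabla F_k(0)\|\le\beta R$ for all $s,k$.

Call this class of instances $\mathcal C(\beta,\mu,R)$, and assume $0<\epsilon\le\mu R$. For a failure probability $\delta\le 1/3$ and a large absolute constant $c_0$, put
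$$\ell=\big\lceil c_0\ln\big(2dNS\beta R/(\epsilon\delta)\big)\big\rceil .$$
The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\ell$.

For a nonempty set $Z$ of sessions, let $\mathcal K(Z)=\bigcup_{s\in Z}\mathcal K_s$. For $t>0$ define
$$W(Z,t)=\min_{v>0}\Big\{\sum_{k\in\mathcal K(Z)}\ln\Big(1+\frac1{v_k}\Big)\ :\ \sum_k\alpha_{s,k}^2v_k\le t^{-2}\ \ \forall s\in Z\Big\}.\tag{1}$$
Informally, device $k$ describes a unit vector with error variance $v_k$ at a price of $\ln(1+1/v_k)$. Then $W$ is the cheapest way to give every session in $Z$ its weighted mean to accuracy $1/t$.

Disjoint sets of sessions $Z_1,\dots,Z_M$ are *$r$-separated* if optima of sessions in different sets are at distance at least $r$. Define
$$\boxed{\ \Phi=\sup_{0<r\le R}\ \ \max_{Z_1,\dots,Z_M\ r\text{-separated}}\ \ \sum_{i=1}^M W\big(Z_i,\ \beta r/\epsilon\big).\ }\tag{2}$$
The idea is that a device's gradient can change by $\beta r$ over a distance $r$. Groups of sessions that are $r$ apart must therefore pay for this uncertainty separately.

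**Theorem 1 (Online Upper Bound).** *On every instance in $\mathcal C(\beta,\mu,R)$, with probability at least $1-\delta$, the online Algorithm 1 serves all sessions using $\tilde O(\Phi+\kappa^2S)$ device gradient evaluations and $\tilde O(d(\Phi+\kappa^2S))$ bits. It takes $\tilde O(\kappa)$ rounds per session.*

For the converse, fix *any* instance in $\mathcal C(\beta,\mu,R)$, with optima $x_s$ and value $\Phi$. Its *neighborhood* $\mathcal N$ consists of the instances $(F'_k)\in\mathcal C(2\beta,\mu/2,7R)$ that have the same schedule and satisfy
$$\|\nabla F'^{(s)}(x_s)\|\le3\epsilon\qquad\text{for all } s.\tag{3}$$
Let $B^*$ be the least $B$ for which some unrestricted $B$-bit protocol serves each instance in $\mathcal N$ with probability at least $2/3$. This protocol may depend on the fixed instance. In particular, it knows the schedule and the warm starts $x_s$. In statements about $B^*$ we take $\delta=1/3$.

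**Theorem 2 (Lower Bound around Every Instance).** *With $\omega=\min\{1,n_{\min}/\kappa^2\}$,*
$$\omega\,d\,\Phi\le\tilde O\big(B^*+d\kappa^2S\big).$$

The full proof is in the Appendix. It hides a vector in each device's loss near each group $Z_i$, so that serving the sessions reveals weighted means of these vectors. Repeating the protocol on rescaled residuals removes the promise (3). A Gaussian prior built from the Lagrange multipliers of (1) then gives the bound.

**Corollary 1 (Characterization).** *If $n_{\min}\ge\kappa^2$, then*
$$B^*+d\kappa^2S=\tilde\Theta\big(d(\Phi+\kappa^2S)\big),$$
*and Algorithm 1 attains this bound on all of $\mathcal N$ without knowing the schedule or the warm starts.*

Once $\Phi$ exceeds $\kappa^2S$ by a sufficient power of $\ell$, we get $B^*=\tilde\Theta(d\Phi)$, with no gap in $\kappa$. For bounded $\kappa$, the additive term is of the order of one model broadcast per session, and no condition on $n_{\min}$ is needed.

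**Remark 1 (Scope).** The lower bound is a worst case over $\mathcal N$, since a single known instance needs no communication. The upper bound uses strong convexity only through
$$\|w-x_s\|\le\frac{\|\nabla F^{(s)}(w)\|}{\mu},\qquad F^{(s)}(w)-F^{(s)}(x_s)\le\frac{\|\nabla F^{(s)}(w)\|^2}{2\mu}.\tag{4}$$
It therefore also covers nonconvex session losses that satisfy (4). We make no claim for general nonconvex losses, and we do not claim that the additive term or the logarithmic factors are optimal.

**Design Implications:** The value $\Phi$ does not depend on the order of the sessions, and repeating a session does not change it. The protocol that attains it stores no trained models. It stores per-device gradient differences at many scales. This is consistent with the experiments of [1], which compare initializations of fixed solvers by their number of rounds.

## IV. Multiscale Gradient Cache Construction

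Every session starts at the pilot and halves its gradient norm through a sequence of stages. Each stage owns a tree of cached gradient differences, which persists across sessions. The tree supplies a gradient estimate at the stage's input point, and a short inner solver performs the halving.

All communication consists of *polls*. The server sends a point $w$, rounded to a fixed grid with error at most $\epsilon/(200\beta)$. Device $k$ returns its gradient there, rounded with error at most $\epsilon/200$. The reply $g_k(w)$ is a deterministic function of $(k,w)$, and
$$\|g_k(w)-\nabla F_k(w)\|\le\epsilon/100 .$$
We write $g^{(s)}=\sum_k\alpha_{s,k}g_k$.

> **Algorithm 1: Multiscale Gradient Cache**
>
> **Require:** $\beta,\mu,R,\epsilon,\ell$.
>
> Let $I\ge1$ be the least integer with $2^I\epsilon\ge\beta R$. Give stages $1,\dots,I$ empty trees and independent randomness.
>
> For each session $s$:
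> 1. Set $y=0$.
> 2. For $i=I,\dots,1$, with $e=2^i\epsilon$:
>    - insert $y$ into tree $i$;
>    - update the sampling rates on its path to the root;
>    - form a gradient estimate $G^0$;
>    - replace $y$ by the output of the halving step started from $(y,G^0)$.
> 3. Output $w_s=y$.
>
> If an operation is undefined, the stage leaves $y$ unchanged.

We now describe one stage, with accuracy $e$ and input points $y_1,y_2,\dots$

**Online Clustering at Scale $\Delta$:** This routine receives points $z_1,z_2,\dots$ one at a time. For each of $\ell$ colors, each point $z_a$ draws an independent radius $\rho_a$ with $\Pr(\rho_a>x)=2^{-x/\Delta}$. When $z_b$ arrives, each color finds the least $a\le b$ with $\|z_b-z_a\|\le\rho_a+\Delta$. The color *accepts* if also $\|z_b-z_a\|\le\rho_a$. For the first color that accepts, $z_b$ joins the cell labeled by that color and $a$. The center of this cell is $z_a$.

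**Tree Construction:** Put $\Delta_j=(8\ell)^je/\mu$, and let $J\ge1$ be the least integer with $\Delta_J>R$.

- Session $s$ creates a node of level $0$ at position $y_s$.
- For $1\le j<J$, the positions of the level-$(j-1)$ nodes are fed, in order of creation, to an independent clustering at scale $\Delta_j$. Each nonempty cell is a level-$j$ node. It sits at the cell's center and is the parent of the nodes in the cell.
- All nodes of level $J-1$ are children of a root, which has level $J$ and position $0$.

Write $y_u$ for the position of node $u$, and $Z_u$ for the set of sessions below it. Define
$$D_{k,u}=g_k(y_u)-g_k(y_{\mathrm{parent}(u)}),\qquad D_{k,\mathrm{root}}=g_k(0).$$
Set $\sigma_j=2\beta\ell\Delta_{j+1}$ for $j<J$, set $\sigma_J=2\beta R$, and put $t_j=200\sqrt{J+1}\,\sigma_j/e$.

**Sampling Rates:** For $c>0$, let $v(c)$ be the positive solution of $v(1+v)=1/c$, and let $v(0)=\infty$. A node $u$ of level $j$ keeps counters $c_{k,u}$, initially zero. When session $s$ passes through $u$, it adds $\lambda\alpha_{s,k}^2$ to each $c_{k,u}$, where $\lambda\ge0$ is the least value that yields
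$$\sum_{k\in\mathcal K_s}\alpha_{s,k}^2\,v(c_{k,u})\le2t_j^{-2}.\tag{5}$$
The sampling rate is $p_{k,u}=1/(1+v(c_{k,u}))$. Rates never decrease.

**Gradient Estimation:** Each pair $(k,u)$ has $\ell$ independent uniform variables $U^1_{k,u},\dots,U^\ell_{k,u}\in(0,1)$, drawn once. Using the current rates, session $s$ forms
$$\hat G_\nu=\sum_{u:\,s\in Z_u}\ \sum_{k\in\mathcal K_s}\alpha_{s,k}\frac{\mathbf 1\{U^\nu_{k,u}\le p_{k,u}\}}{p_{k,u}}D_{k,u},\qquad\nu=1,\dots,\ell.\tag{6}$$
A vector $D_{k,u}$ is obtained by at most two polls the first time it is needed, and is then cached. The server takes as $G^0$ any $\hat G_\nu$ that lies within $e/30$ of more than half of these estimates.

**Halving Step:** Start from $w^0=y_s$ and $G^0$. If $\|G^h\|\le3e/8$, return $w^h$. Otherwise draw $b=\lceil\kappa\ell\rceil$ devices $k_1,\dots,k_b$ independently with probabilities $\alpha_{s,k}$, and set
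$$w^{h+1}=w^h-\frac e{4\beta}\frac{G^h}{\|G^h\|},\qquad G^{h+1}=G^h+\frac1b\sum_{a=1}^b\big(g_{k_a}(w^{h+1})-g_{k_a}(w^h)\big).$$
Stop after at most $\lfloor16\kappa\rfloor+1$ steps.

## V. Cost Analysis of Algorithm 1

In this section, "with high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}(S,\ell)\exp(-\Omega(\ell))$. For $c_0$ large, all the failure probabilities below sum to at most $\delta$.

**Lemma 1 (Properties of $W$).**

1. *$W$ is nondecreasing in $Z$ and $t$, and $W(Z,at)\le a^2W(Z,t)$ for $a\ge1$.*
2. *$W(Z\cup Z',t)\le W(Z,t)+W(Z',t)$.*
3. *$W(\{s\},t)\le t^2$.*

*Proof.* Monotonicity is immediate. For the scaling bound, replace $v$ by $v/a^2$ and use $\ln(1+a^2x)\le a^2\ln(1+x)$. For part 2, combine two solutions, taking the smaller value on shared devices. For part 3, take $v_k=1/(\alpha_{s,k}t^2)$. ∎

**Lemma 2 (Clustering).** *For a fixed sequence of at most $S$ points, w.h.p. every point joins a cell whose center is within distance $\ell\Delta$. Points in distinct cells of the same color are more than $\Delta$ apart.*

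*Proof.* Fix $z_b$ and a color, and condition on the selected index being $a$. This conditions $\rho_a$ only on $\rho_a\ge\|z_b-z_a\|-\Delta$. By memorylessness, the color accepts with probability at least $1/2$. Hence all colors reject with probability at most $2^{-\ell}$. Each radius exceeds $\ell\Delta$ with probability $2^{-\ell}$. A union bound gives the first claim.

Now let $z$ and $z'$ lie in cells of one color with indices $a<a'$. Then $\|z-z_a\|\le\rho_a$, and the minimality of $a'$ gives $\|z'-z_a\|>\rho_a+\Delta$. So $\|z-z'\|>\Delta$. ∎

**Lemma 3 (Online Allocation).** *At a node $u$ of level $j$, the final rates satisfy $\sum_kp_{k,u}\le2W(Z_u,t_j)$.*

*Proof.* Drop the indices $u$ and $j$. Let
$$f(c)=\inf_{v>0}\{\ln(1+1/v)+cv\}.$$
This function is continuous with $f(0)=0$. For $c>0$ the minimizer is $v(c)$, and $f'(c)=v(c)$.

Let $\lambda_s$ be the increment used by session $s$. While the increment grows from $0$ to $\lambda_s$, condition (5) fails, so $\sum_kf(c_k)$ grows at rate at least $2t^{-2}$. Its final value $V$ therefore satisfies $V\ge2t^{-2}\sum_s\lambda_s$. If $v^*$ solves (1), then
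$$V\le W(Z,t)+\sum_kc_kv_k^*\le W(Z,t)+t^{-2}\sum_s\lambda_s\le W(Z,t)+V/2 .$$
Finally, $p_k\le\ln(1+1/v(c_k))\le f(c_k)$. ∎

**Lemma 4 (One Tree).** *Let $e\ge2\epsilon$, and let $y_1,\dots,y_S$ be fixed points with $\|\nabla F^{(s)}(y_s)\|\le e$. W.h.p. every session obtains $\|G^0-g^{(s)}(y_s)\|\le e/20$, and the tree uses $\tilde O(\Phi+\kappa^2S)$ polls in total.*

*Proof.* The input of each clustering depends only on the radii at lower levels, so Lemma 2 applies level by level. Condition on a tree for which it holds at all $J=O(\ell)$ levels. All rates are now fixed, and the uniform variables are still independent.

*Accuracy.* By (4), $\|y_s-x_s\|\le\Delta_0$. A node of level $j<J$ is within $\ell\Delta_{j+1}$ of its parent. For children of the root, this holds because their positions have norm at most $R+\Delta_0\le2\Delta_J$. Smoothness and the rounding bound then give $\|D_{k,u}\|\le\sigma_j$ at every level $j\le J$.

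The mean of (6) telescopes to $g^{(s)}(y_s)$. Since $1/p_{k,u}-1=v(c_{k,u})$, condition (5) bounds its variance by
$$\sum_{j=0}^J2\sigma_j^2t_j^{-2}=e^2/20000 .$$
By Chebyshev's inequality, each $\hat G_\nu$ is within $e/60$ of its mean with probability at least $3/4$. W.h.p. more than half of them are. Then a valid choice of $G^0$ exists, and every valid choice is within $e/30+e/60=e/20$ of the mean.

*Cost.* Fix $1\le j<J$. The optimum $x_s$ is within
$$\Delta_0+\ell(\Delta_1+\dots+\Delta_{j-1})\le2\ell\Delta_{j-1}=\Delta_j/4$$
of the position of its level-$(j-1)$ ancestor. By Lemma 2, the sets $Z_u$ of the level-$j$ nodes of one color are therefore $r$-separated with $r=\Delta_j/2\le R$. Also $t_j\le\tilde O(1)\,\beta r/\epsilon$. Lemma 1 and (2), summed over the $\ell$ colors, give
$$\sum_{u\text{ of level }j}W(Z_u,t_j)=\tilde O(\Phi).$$
The root obeys the same bound, using the single set $[S]$ and $r=R$. At level $0$ we have $t_0=\tilde O(\kappa)$, so Lemma 1 bounds the sum by $\tilde O(\kappa^2S)$.

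A pair $(k,u)$ is fetched only if one of its uniform variables is at most its final rate. These events are independent. By Lemma 3, their expected number is $\tilde O(\Phi+\kappa^2S)$. A Chernoff bound finishes the proof. ∎

**Lemma 5 (Halving).** *Suppose $e\ge2\epsilon$, $\|\nabla F^{(s)}(w^0)\|\le e$ and $\|G^0-g^{(s)}(w^0)\|\le e/20$. W.h.p. the halving step returns a point with gradient norm at most $e/2$. It uses $O(\kappa^2\ell)$ polls and $O(\kappa)$ rounds.*

*Proof.* We use Pinelis's inequality [21, Theorem 3.5]. It states that a Euclidean martingale started at zero, with increments bounded in norm by constants $b_i$, reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum_ib_i^2))$.

Each sampled gradient difference has norm at most $e/4+\epsilon/50\le e/2$. So the change in $G^h-g^{(s)}(w^h)$, revealed one sample at a time, is a martingale with at most $17\kappa b$ increments of norm at most $e/b$. W.h.p. it stays below $e/20$. Then, at all steps,
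$$\|G^h-\nabla F^{(s)}(w^h)\|\le e/20+e/20+\epsilon/100\le e/8 .$$
A point that passes the stopping test thus has gradient norm at most $e/2$.

If the test is not passed, then $\langle\nabla F^{(s)}(w^h),G^h/\|G^h\|\rangle\ge e/4$. By smoothness, the step lowers $F^{(s)}$ by at least
$$\frac{e^2}{16\beta}-\frac{e^2}{32\beta}=\frac{e^2}{32\beta}.$$
By (4), the initial gap is at most $e^2/(2\mu)$. So the test is passed after at most $16\kappa$ steps. ∎

*Proof of Theorem 1.* The inputs of stage $I$ have gradient norm at most $\beta R\le2^I\epsilon$. Every session restarts at the pilot, and stages share no state. Hence the *whole sequence* of inputs to stage $i$ depends only on the randomness of stages $I,\dots,i+1$.

Condition on that randomness and on the success of those stages. The inputs to stage $i$ are then fixed, and Lemmas 4 and 5 apply. Induction over the $I=O(\ell)$ stages gives correctness and the bounds on polls and rounds. Since $e\le2\beta R$, all polled points have norm $O(\kappa R)$. Each poll therefore takes $O(d\ell)$ bits. ∎

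*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bound, take an instance in $\mathcal N$, and let $\Phi'$ be its value (2) for the parameters $(2\beta,\mu/2,7R)$. By (3), its optima are within $6\epsilon/\mu$ of the $x_s$. Consider a family that is $r$-separated for these optima, with $r\le7R$.

- If $r\ge14\epsilon/\mu$, the family is $(r/7)$-separated for the $x_s$. By Lemma 1, its value is at most $196\Phi$.
- Otherwise, Lemma 1 bounds its value by $S(2\beta r/\epsilon)^2\le784\kappa^2S$.

Thus $\Phi'=O(\Phi+\kappa^2S)$ uniformly on $\mathcal N$. Run Algorithm 1 with these parameters, and stop it if it exceeds the bound of Theorem 1. ∎

## VI. Case Studies

We evaluate $\Phi$ when every session has $n$ equally weighted devices. Put $T=\beta R/\epsilon$. By convexity, $W(\{s\},t)=n\ln(1+t^2/n)$. The choice $v_k=n/t^2$ is feasible for every $Z$. Hence
$$n\ln(1+t^2/n)\le W(Z,t)\le|\mathcal K(Z)|\ln(1+t^2/n).\tag{7}$$

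**Bounded Pool:** Suppose $N=O(n)$. Let $P(r)$ be the largest number of optima with pairwise distances at least $r$. By (7),
$$\Phi=\tilde\Theta\Big(\sup_{0<r\le R}P(r)\,\min\{n,(\beta r/\epsilon)^2\}\Big).\tag{8}$$

In the example of Section I, take the fixed instance to be exactly quadratic, so that $\kappa=1$ and $T=S=n$. Schedule A has $P(r)=\Theta(\min\{n,R/r\})$. The supremum in (8) is reached near $r=R/\sqrt n$, and $\Phi=\tilde\Theta(n^{3/2})$. Schedule B has $P(r)\le2$, and $\Phi=\tilde\Theta(n)$.

**Mixtures of Device Types:** Fix $q\le d$, and take $n\ge T^2$ devices of each of $q+1$ types. Their losses are $\frac\beta2\|w-b\|^2$, where $b$ is the origin or one of $q$ orthogonal vectors of length $R$. Suppose the $S$ session mixtures form a grid of spacing $\Theta(S^{-1/q})$. Then $P(r)=\Theta(\min\{S,(R/r)^q\})$, so
$$\Phi=\tilde\Theta\big(T^2\max\{1,S^{1-2/q}\}\big).$$
For $q\le2$, the whole history costs about as much as one session, apart from the additive term. For $q\ge3$, the cost grows as $S^{1-2/q}$.

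**Residents and Visitors:** Let all optima coincide, so that $\Phi=W([S],T)$. Suppose each session has $n-m$ permanent residents and $m\le n/2$ one-time visitors. Then
$$\Phi=\Theta\big(n\ln(1+T^2/n)+Sm\ln(1+mT^2/n^2)\big).$$
For the upper bound, split each variance budget equally between residents and visitors. For the lower bound, apply convexity separately to the residents and to each batch of visitors. So attendance affects the cost even when the optima do not move.

## VII. Conclusion

We determined the total communication needed for FL under an arbitrary schedule of arrivals and departures, for strongly convex session losses with enough devices per session. The result is tight up to logarithmic factors and an additive per-session term. One online protocol attains it, and matches protocols that know the future and hold nearly perfect warm starts. The sharp additive term, the cost under limited server memory, and the general nonconvex case remain open.

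## Appendix: Proof of Theorem 2

Fix an unrestricted $B$-bit protocol that serves each instance in $\mathcal N$ with probability at least $2/3$.

### Step 1. Groups of Small Diameter

Choose $r\le R$ and an $r$-separated family whose value in (2) is at least $\Phi/2$. Apply Lemma 2 to $x_1,\dots,x_S$ with $\Delta=r$, fix a successful outcome, and intersect the sets of the family with the cells. The pieces of any one color are $r$-separated. By subadditivity of $W$, some color gives an $r$-separated family $Z_1,\dots,Z_M$ with
$$\operatorname{diam}\{x_s:s\in Z_i\}\le2\ell r,\qquad\sum_iW(Z_i,\beta r/\epsilon)\ge\frac\Phi{2\ell}.\tag{9}$$

### Step 2. Hiding Vectors in the Losses

Let $\tau=1/(16\ln(2S))$, and define
$$\psi_i(w)=-\tau\ln\sum_{s\in Z_i}\exp\Big(-\frac{\|w-x_s\|^2}{\tau r^2}\Big).$$
With $\rho=\min_{s\in Z_i}\|w-x_s\|/r$, we have $\rho^2-1/16\le\psi_i(w)\le\rho^2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. Then $\varphi_i=\chi\circ\psi_i$ equals $1$ when $\rho\le1/4$, and vanishes when $\rho^2\ge3/16$. Since $3/16<1/4$, the supports of the $\varphi_i$ are disjoint.

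Let $X$ equal $x_s$ with probability proportional to the corresponding exponential term. Then
$$\nabla\psi_i=\frac2{r^2}(w-\mathbb EX),\qquad\nabla^2\psi_i=\frac2{r^2}\mathrm{Id}-\frac4{\tau r^4}\operatorname{Cov}(X).$$
On the support of $\varphi_i$, all optima of $Z_i$ are within $3\ell r$ of $w$. So these derivatives are $O(\ell/r)$ and $O(\ell^3/r^2)$ there.

Fix one optimum $o_i$ from each group, and set $H_{i,\zeta}(w)=\varphi_i(w)\langle\zeta,w-o_i\rangle$ for $\zeta\in\mathbb R^d$. By the product rule, for some $1\le\Gamma=O(\ell^4)$, everywhere
$$\|\nabla H_{i,\zeta}\|\le\Gamma\|\zeta\|,\qquad\|\nabla^2H_{i,\zeta}\|\le\Gamma\|\zeta\|/r.\tag{10}$$

For an array $\xi=(\xi_{k,i})$ of vectors, give device $k$ the loss
$$F_k^\xi=F_k+\sum_iH_{i,\xi_{k,i}}.$$
The loss of session $s$ changes by $h_s=\sum_iH_{i,\bar\xi_{s,i}}$, where $\bar\xi_{s,i}=\sum_k\alpha_{s,k}\xi_{k,i}$. Define the linear maps $L_s\xi=\nabla h_s(x_s)$ and the seminorm $|\xi|_*=\max_s\|L_s\xi\|$. For $s\in Z_i$ we have $L_s\xi=\bar\xi_{s,i}$.

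Consider the symmetric convex set
$$\mathcal X=\Big\{\xi:\ \|\xi_{k,i}\|\le\frac{\beta r}\Gamma,\ \ \|\bar\xi_{s,i}\|\le\frac{\mu r}{17\Gamma}\ \text{ for all }k\in[N],\ s\in[S],\ i\in[M]\Big\}.$$
For $\xi\in\mathcal X$, the bounds (10) and the disjoint supports show that:

- $F_k^\xi$ is $2\beta$-smooth and $\|\nabla F_k^\xi(0)\|\le2\beta R$;
- $\|\nabla^2h_s\|\le\mu/17$, so each perturbed session loss is $(16\mu/17)$-strongly convex;
- $|\xi|_*\le\mu R$.

Suppose also that $|\xi|_*\le3\epsilon$. Then (3) holds, and the new optima have norm at most $R+6\epsilon/\mu\le7R$. So the instance lies in $\mathcal N$.

If the protocol serves it, strong convexity gives $\|w_s-x_s\|\le4\epsilon\cdot17/(16\mu)$. Hence $\|\nabla h_s(w_s)-L_s\xi\|\le\epsilon/4$, and
$$\|-\nabla F^{(s)}(w_s)-L_s\xi\|\le5\epsilon/4\qquad\text{for all } s.\tag{11}$$
The unperturbed losses are public, so the board determines these estimates of $L_s\xi$.

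### Step 3. Removing the Warm-Start Promise

Let $\xi\in\mathcal X$ be arbitrary, with device $k$ knowing $(\xi_{k,i})_i$. We maintain a public array $\hat\xi\in\mathcal X$ with $|\xi-\hat\xi|_*\le e$. Initially $\hat\xi=0$ and $e=\mu R$.

While $e\ge6\epsilon$, run the protocol on the array
$$\xi'=\frac{3\epsilon}e(\xi-\hat\xi).$$
Each device can compute its own part of $\xi'$. Symmetry and convexity give $\xi'\in\mathcal X$, and $|\xi'|_*\le3\epsilon$. By (11) and linearity, one run estimates all the $L_s\xi$ within $5e/12$, with probability at least $2/3$.

Make $O(\ell)$ independent runs. Replace $\hat\xi$ by an element of $\mathcal X$ whose images under all the $L_s$ agree, within $5e/12$, with more than half of the runs. If there is none, keep $\hat\xi$. When most runs succeed, $\xi$ itself qualifies, and any qualifying element agrees with a successful run. So $e$ may be replaced by $5e/6$.

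Put $\delta_0=(\epsilon/(2\beta R))^4$. After $O(\ell)$ phases, we have a protocol with $B'=O(\ell^2B)$ bits such that, for every $\xi\in\mathcal X$,
$$\Pr\big(|\xi-\hat\xi|_*\le6\epsilon\big)\ge1-\delta_0.\tag{12}$$
On inputs for which a device's message is undefined, let it write zero. The new protocol is then defined for all $\xi$, uses at most $B'$ bits, and always has $|\hat\xi|_*\le\mu R$.

### Step 4. A Prior from the Dual Program

For a large absolute constant $C$, put
$$\sigma=\frac{\sqrt\omega\,\beta r}{C\,\Gamma\sqrt\ell},\qquad t=\sigma/\epsilon .$$
The convex program (1) for $W(Z_i,t)$ is strictly feasible. Its minimum is attained, because the feasible set is bounded and the objective diverges as any $v_k\to0$. Let $(v_{k,i})_k$ be a minimizer, with multipliers $\lambda_s\ge0$ for $s\in Z_i$. Stationarity gives
$$c_{k,i}:=\sum_{s\in Z_i}\lambda_s\alpha_{s,k}^2=\frac1{v_{k,i}(1+v_{k,i})}\qquad(k\in\mathcal K(Z_i)).$$
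Complementary slackness then gives
$$t^{-2}\sum_{s\in Z_i}\lambda_s=\sum_kc_{k,i}v_{k,i}=\sum_k\frac1{1+v_{k,i}}=:\Psi_i.\tag{13}$$

Let $\Psi=\sum_i\Psi_i$. We first compare it with $\Phi$. By (13), $c_{k,i}\le t^2N$, so $1/v_{k,i}\le\max\{1,2t^2N\}$. Thus $y=\ln(1+1/v_{k,i})$ is $O(\ell)$. Also
$$\frac1{1+v_{k,i}}=1-\exp(-y)\ge\frac y{1+y}.$$
Hence $W(Z_i,t)\le O(\ell)\Psi_i$. Lemma 1 and (9) now give
$$\omega\Phi\le\tilde O(\Psi).\tag{14}$$

For $s\in Z_i$ and $k\in\mathcal K(Z_i)$, define
$$u_{s,k}=\alpha_{s,k}\sqrt{\lambda_s/c_{k,i}},\qquad a_{k,i}=\sigma\sqrt{\frac{v_{k,i}}{1+v_{k,i}}}\le\sigma .$$
Note that $\sum_{s\in Z_i}u_{s,k}^2=1$. Let $z_{k,i}$ and $\theta_s$ be independent standard Gaussian vectors in $\mathbb R^d$, and set
$$\xi_{k,i}=\frac{a_{k,i}}{\sqrt d}\Big(z_{k,i}+\frac1\kappa\sum_{s\in Z_i}u_{s,k}\theta_s\Big).$$
For $k\notin\mathcal K(Z_i)$, set $\xi_{k,i}=0$.

Every $\xi_{k,i}$ and every $\bar\xi_{s,i}$, $s\in[S]$, is a centered Gaussian vector. The first kind has root-mean-square norm at most $2\sigma$. By the definition of $\omega$, the second kind has root-mean-square norm at most
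$$\sigma\big(n_{\min}^{-1/2}+\kappa^{-1}\big)\le\frac{2\mu r}{C\,\Gamma\sqrt\ell}.$$
For $C$ large, Gaussian concentration and a union bound give $\Pr(\xi\notin\mathcal X)\le\delta_0$.

For $s\in Z_i$, put $m_s=\bar\xi_{s,i}$, $\hat m_s=L_s\hat\xi$ and $\bar m_s=\mathbb E[m_s\mid\theta]$. By (12), $\|\hat m_s-m_s\|\le6\epsilon$ outside an event of probability at most $2\delta_0$. The fourth moment of $\|\hat m_s-m_s\|$ is $O((\beta R)^4)$. By Cauchy–Schwarz, that event contributes $O(\epsilon^2)$ to the second moment. Feasibility in (1) gives
$$\mathbb E\|m_s-\bar m_s\|^2=\sum_k\alpha_{s,k}^2a_{k,i}^2\le\sigma^2t^{-2}=\epsilon^2 .$$
Therefore
$$\mathbb E\|\hat m_s-\bar m_s\|^2=O(\epsilon^2).\tag{15}$$

### Step 5. The Information Inequality

From now on, sums over $s$ range over $\bigcup_iZ_i$. For $s\in Z_i$, define the score
$$Y_s=\frac1\kappa\sum_ku_{s,k}z_{k,i}-\theta_s .$$
Its covariance with $\xi_{k,i}$ is proportional to $u_{s,k}/\kappa-u_{s,k}/\kappa=0$, and it is independent of the variables of other groups. By joint Gaussianity, $Y_s$ is independent of $\xi$, and hence of $\hat m_s$. It follows that
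$$\mathbb E\langle\hat m_s-\bar m_s,Y_s\rangle=\mathbb E\langle\bar m_s,\theta_s\rangle=\frac{\sqrt d}\kappa\sum_k\alpha_{s,k}a_{k,i}u_{s,k}.$$
Multiply by $\sqrt{\lambda_s}$ and sum. Since $a_{k,i}\sqrt{c_{k,i}}=\sigma/(1+v_{k,i})$,
$$\sum_s\sqrt{\lambda_s}\,\mathbb E\langle\hat m_s-\bar m_s,Y_s\rangle=\frac{\sqrt d}\kappa\sum_{i,k}a_{k,i}\sqrt{c_{k,i}}=\frac{\sqrt d}\kappa\,\sigma\Psi.\tag{16}$$

Let $\mathcal F$ be generated by $\theta$, the public coins and the transcript. Put $\bar z_{k,i}=\mathbb E[z_{k,i}\mid\mathcal F]$ and $\bar Y_s=\mathbb E[Y_s\mid\mathcal F]$. Since $\hat m_s-\bar m_s$ is $\mathcal F$-measurable, (16) remains true with $\bar Y_s$ in place of $Y_s$. We bound $\sum_s\mathbb E\|\bar Y_s\|^2$ using two facts.

*Orthogonality.* Fix $\theta$ and the coins. The blocks $(z_{k,i})_i$ of different devices are independent, and the set of blocks that produce a given transcript is a product set. So the blocks remain independent given $\mathcal F$. For $k\ne k'$ this gives
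$$\mathbb E\langle\bar z_{k,i},\bar z_{k',i}\rangle=\mathbb E\langle z_{k,i},z_{k',i}\rangle=0 .$$
Also $\mathbb E\langle\bar z_{k,i},\theta_s\rangle=\mathbb E\langle z_{k,i},\theta_s\rangle=0$.

*Entropy.* Let $z$ be the concatenation of all the $z_{k,i}$, and let $A$ be an event of positive probability. For a unit vector $\zeta$ and $x>0$, Jensen's inequality gives
$$\exp\big(x\langle\zeta,\mathbb E[z\mid A]\rangle\big)\le\frac{\exp(x^2/2)}{\Pr(A)}.$$
Optimizing over $\zeta$ and $x$ gives $\|\mathbb E[z\mid A]\|^2\le2\ln(1/\Pr(A))$. For fixed $\theta$ and coins, there are at most $2^{B'}$ transcripts. Averaging over them gives $\sum_{k,i}\mathbb E\|\bar z_{k,i}\|^2\le2B'$.

These two facts and $\sum_{s\in Z_i}u_{s,k}^2=1$ yield
$$\sum_s\mathbb E\|\bar Y_s\|^2\le2B'/\kappa^2+dS .$$
Apply Cauchy–Schwarz to (16), using (15) and the identity $\sum_s\lambda_s=t^2\Psi$ from (13):
$$\frac{d\,\sigma^2\Psi^2}{\kappa^2}\le O(\epsilon^2)\,t^2\Psi\,\Big(\frac{2B'}{\kappa^2}+dS\Big).$$
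Since $\epsilon t=\sigma$, this says $d\Psi=O(B'+d\kappa^2S)$. Combining it with (14) and $B'=O(\ell^2B)$ gives
$$\omega\,d\,\Phi\le\tilde O\big(B+d\kappa^2S\big).\qquad∎$$
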